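\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\epsilon}

\title{A short proof of the extreme statistics and index distribution of the harmonically confined $1d$ Coulomb gas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ charges on a line, in a harmonic trap, with linear Coulomb repulsion of fixed strength $\al>0$ and inverse temperature $N$. Dhar, Kundu, Majumdar, Sabhapandit and Schehr obtained the limiting law and the large deviations of the rightmost charge, of the last gap and of the number of charges on the positive half-line. We give a short, self-contained proof of these results that uses only calculus and dominated convergence. The limiting law follows from monotonicity and a Gaussian integral over a cube. A reflection shows that it is the only distribution function solving Baxter's nonlocal eigenvalue equation. One estimate, uniform in $N$, then gives all the cubic tails and all the large deviations of speed $N^3$, with an error $O(N\ln N)$ in the exponent. No equilibrium measure, saddle point or spectral theory is needed.
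\end{abstract}

\section{Introduction}

The standard example of an extreme of strongly correlated variables is the top eigenvalue of a Gaussian random matrix, or equivalently the rightmost charge of a log-gas. Its typical fluctuations follow the Tracy--Widom law \cite{TW}. Its large deviations to the left and to the right have different speeds and are separated by a third order transition \cite{MS}.

If the logarithmic repulsion is replaced by the Coulomb potential of the line, $-|x-y|$, one obtains the jellium. Linear Coulomb forces were studied by Lenard \cite{Lenard}, and the jellium in a box was solved by Baxter \cite{Baxter}. Dhar, Kundu, Majumdar, Sabhapandit and Schehr \cite{Letter,DKMSS} found the three regimes of the rightmost position $x_{\max}$ in a harmonic trap. The central regime is governed by a function $F_\al$ that solves a nonlocal equation of Baxter. In \cite{DKMSS} they expressed the laws of the last gap and of the index through the same function. Their derivation takes the existence of the large $N$ limit and the uniqueness of the eigenvalue for granted. It finds the left tail from an ansatz, and the large deviations from two functional saddle points and a mean-field approximation.

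The closest rigorous work is that of Chafa\"i, Garc\'ia-Zelada and Jung \cite{CGJ}. For a class of potentials that includes the harmonic one, they prove convergence at the edge and find the leading right tail. Their proof of convergence (Proposition 3.3 there) shows that the edge increases stochastically with $N$. It then obtains tightness by two further comparisons, first with a gas bounded by a hard wall and then with ordered exponential variables, whose law is computed exactly. Another route to the thermodynamic limit applies the Krein--Rutman or Birkhoff--Hopf theorem to a transfer operator \cite{Kunz,Ducatez}. Large deviations have been treated separately, by minimising an energy under a constraint; see \cite{CFLV,DHP,FMS} for other dimensions, potentials and observables.

This paper has two aims:
\begin{itemize}
\item to prove the three regimes of $x_{\max}$, with the uniqueness and the tails of $F_\al$, directly from one recursion;
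\item to deduce the results on the gap and the index from the same bounds.
\end{itemize}
The recursion and the finite $N$ formulas for the gap and the index are due to \cite{Baxter,DKMSS}, and we rederive them. The use of monotonicity comes from \cite{CGJ}, and the ratio argument behind it is classical in total positivity \cite{Karlin}. The simplification lies in three steps. An integral over a cube replaces the auxiliary gases in the proof of tightness. An integration by parts replaces spectral theory in the proof of uniqueness. Finally, the single estimate (\ref{cubic}) replaces the tail ansatz and both variational problems.

\section{Model definition and summary of the results}\label{summary}

Fix $\al>0$. The positions $x_1,\dots,x_N\in\mathbb R$ have joint density
\begin{equation}\label{model}
\mathcal P(x_1,\dots,x_N)=\frac1{Z_N}\exp\Big[-\frac{N^2}{2}\sum_{i}x_i^2+\al N\sum_{i\ne j}|x_i-x_j|\Big].
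\end{equation}
Let $Q(w,N)=\mathrm{Prob}(x_{\max}\le w)$. Let $P_G(g,N)$ be the density of the gap between the two rightmost charges, and $P_I(k,N)$ the probability that exactly $k$ charges lie in $(0,\infty)$. We write $u_+=\max(u,0)$ and
\[
L(t)=(1+t)\ln(2+t).
\]
Constants in $O(\cdot)$ depend only on $\al$, and on $w$ or $g$ where these are said to be fixed. We prove the following statements.

\begin{itemize}
\item[a)] \emph{Distribution of $x_{\max}$.} There is exactly one pair consisting of a real number $A(\al)$ and a nonnegative $C^1$ function $F_\al$ such that
\begin{equation}\label{baxter}
F_\al'(x)=A(\al)\,\ee^{-x^2/2}F_\al(x+4\al),\qquad F_\al(-\infty)=0,\quad F_\al(\infty)=1 .
\end{equation}
As $N\to\infty$,
\begin{equation}\label{three}
Q(w,N)=\begin{cases}
\ee^{-N^3\Phi_-(w)+O(N\ln N)} & \text{for fixed } w<2\al,\\[2pt]
F_\al\big(N(w-2\al)+2\al\big)+o(1) & \text{uniformly in } w,\\[2pt]
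1-\ee^{-N^2\Phi_+(w)+O(N)} & \text{for fixed } w>2\al,
\end{cases}
\end{equation}
where
\begin{equation}\label{rates}
\Phi_-(w)=\begin{cases}\dfrac{(2\al-w)^3}{24\al}, & |w|\le2\al,\\[8pt]
\dfrac{w^2}{2}+\dfrac{2\al^2}{3}, & w\le-2\al,\end{cases}
\qquad\quad \Phi_+(w)=\frac{(w-2\al)^2}{2}.
\end{equation}
The limiting density has the tails
\begin{equation}\label{tails}
\ln F_\al'(x)=\begin{cases}
-|x|^3/(24\al)-x^2/4+O(|x|\ln|x|), & x\to-\infty,\\[2pt]
-x^2/2+\ln A(\al)+o(1), & x\to+\infty.
\end{cases}
\end{equation}

\item[b)] \emph{Distribution of the gap.} Uniformly in $z>0$, as $N\to\infty$,
\begin{equation}\label{gaplaw}
\frac1N P_G\Big(\frac zN,N\Big)\to h_\al(z)=A(\al)\int_{-\infty}^\infty (y+z-4\al)\,\ee^{-(y+z-4\al)^2/2}F_\al(y)\,dy .
\end{equation}
Moreover $\ln h_\al(z)=-z^2/2+o(z^2)$ as $z\to\infty$, and $\ln P_G(g,N)=-N^2g^2/2+o(N^2)$ for fixed $g>0$.

\item[c)] \emph{Distribution of the index.} Put $z=4\al(k-N/2)$. If $N\to\infty$ with $z$ bounded, then
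\begin{equation}\label{indexlaw}
P_I(k,N)=4\al f_\al(z)+o(1),\qquad
f_\al(z)=\frac{F_\al(2\al+z)F_\al(2\al-z)}{\int_{-\infty}^\infty F_\al(2\al+u)F_\al(2\al-u)\,du}.
\end{equation}
For all $N\ge1$ and all integers $0\le k\le N$,
\begin{equation}\label{indexld}
\ln P_I(k,N)=-\frac{|z|^3}{24\al}+O\big(L(|z|)\big),
\end{equation}
and $\ln f_\al(z)$ obeys the same estimate for all real $z$. In particular, for $k=cN$ and $N\to\infty$,
\begin{equation}\label{psi}
\ln P_I(cN,N)=-N^3\,\frac{8\al^2}{3}\,\Big|c-\frac12\Big|^3+O(N\ln N).
\end{equation}
\end{itemize}

These are the results a), b) and c) of Section 2 of \cite{DKMSS}, with sharper remainders in several places. For example, the remainder given there in the first line of (\ref{three}) is $O(N^2)$.

\section{Basics on the $1d$ jellium}

Set $a=4\al$ and $\gamma(x)=\ee^{-x^2/2}$. Integrals without limits run over $\mathbb R$.

Order the charges as $x_1<\dots<x_N$, so that $\sum_{i\ne j}|x_i-x_j|=2\sum_i(2i-N-1)x_i$. Completing the squares in (\ref{model}) shows that the variables
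\begin{equation}\label{eps}
\ep_i=Nx_i-2\al(2i-N-1)
\end{equation}
have density proportional to $\prod_i\gamma(\ep_i)$ on the set where $\ep_{i-1}<\ep_i+a$ for $2\le i\le N$. We call a finite sequence obeying these inequalities a \emph{chain}, and $\prod_i\gamma(\ep_i)$ its \emph{weight}.

Define
\[
Tu(x)=\int_{-\infty}^x\gamma(y)\,u(y+a)\,dy,\qquad D_n=T^n1,\qquad d_n=D_n(\infty).
\]
For $n\ge1$, $D_n(x)$ is the integrated weight of the chains of length $n$ that end below $x$. Put $F_n=D_n/d_n$ and $A_n=d_{n-1}/d_n$. Then $F_0\equiv1$, and for $n,N\ge1$
\begin{equation}\label{rec}
F_n=A_n\,TF_{n-1},\qquad \frac1{A_n}=TF_{n-1}(\infty),
\end{equation}
\begin{equation}\label{Q}
Q(w,N)=F_N\big(N(w-2\al)+2\al\big).
\end{equation}

\section{Distribution of $x_{\max}$}

\subsection{Typical fluctuations of $x_{\max}$}

\emph{Monotonicity.} Let $u\ge0$ and $v>0$ be bounded and continuous, with $u/v$ nondecreasing. Then $Tu/Tv$ is nondecreasing too. Indeed, its value at $x$ is the mean of $(u/v)(y+a)$ over $y\le x$ with weight $\gamma(y)v(y+a)$, and raising $x$ only brings larger values into the mean.

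So for any continuous distribution function $G$, the ratio $T^nG/T^n1$ is at most its value at $+\infty$. This says that
\begin{equation}\label{mono}
\frac{T^nG(x)}{T^nG(\infty)}\le F_n(x).
\end{equation}
The choice $G=F_1$ gives $F_{n+1}\le F_n$. By (\ref{rec}), the sequence $A_n$ is then nondecreasing.

\medskip\noindent
\emph{Convergence.} Every point of the cube $(-a/2,a/2)^n$ is a chain. Hence
\[
A_1\cdots A_n=\frac1{d_n}\le\kappa^{-n},\qquad \kappa=\int_{-a/2}^{a/2}\gamma(y)\,dy .
\]
A nondecreasing positive sequence has the same limit as its geometric means, so $A_n\uparrow A\le1/\kappa$. Let $F$ be the decreasing limit of the $F_n$. Dominated convergence in the two equations (\ref{rec}) gives $F=A\,TF$ and $A\,TF(\infty)=1$. Thus $F$ is continuous, hence $C^1$, and the pair $(A,F)$ solves (\ref{baxter}).

The densities $F_n'(x)=A_n\gamma(x)F_{n-1}(x+a)$ converge to $F'(x)$ and are bounded by $A\gamma(x)$. So they converge in $L^1$, and $F_n\to F$ uniformly.

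If $F(x)=0$, then $TF(x)=0$ forces $F(x+a)=0$, and repeating this contradicts $F(\infty)=1$. We therefore have
\begin{equation}\label{bounds}
(2\pi)^{-1/2}=A_1\le A_n\le A\quad(n\ge1),\qquad 0<F\le F_n\le1\quad(n\ge0).
\end{equation}

\medskip\noindent
\emph{Uniqueness.} Let $(B,G)$ be any solution of (\ref{baxter}) with $G\ge0$. Since $G$ rises from $0$ to $1$, we have $B>0$. So $G$ is a distribution function with $G=B\,TG$, and (\ref{mono}) gives $G\le F$.

The product $F(x)G(a-x)$ vanishes at $\pm\infty$. Integrating its derivative gives $\int F'(x)G(a-x)\,dx=\int G'(x)F(a-x)\,dx$, that is,
\[
A\int\gamma(x)F(a+x)G(a-x)\,dx=B\int\gamma(x)G(a+x)F(a-x)\,dx .
\]
The two integrals are positive, and they are equal by the reflection $x\to-x$. Hence $B=A$. Now $(F-G)'(x)=A\gamma(x)(F-G)(x+a)\ge0$, while $F-G$ vanishes at $\pm\infty$. So $G=F$.

Thus $A=A(\al)$ and $F=F_\al$, and (\ref{Q}) gives the middle line of (\ref{three}).

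\subsection{Atypical large fluctuations of $x_{\max}$}

The bounds below are uniform in $n$, so each gives both a large deviation and a tail of $F$.

\subsubsection{Left large deviation}

We claim that, for all $n\ge1$ and $t\ge0$,
\begin{equation}\label{cubic}
\boxed{\;\ln F_n\Big(\frac a2-t\Big)=-\frac{t^3-(t-na)_+^3}{6a}+O\big(L(t)\big).\;}
\end{equation}
The guiding picture is that of \cite{DKMSS}: a wall collects the charges that it displaces and leaves the others in place. The energy of such a pile is a sum of squares, as in \cite{FMS}. To turn this into a two-sided bound, we apply the recursion once for each displaced charge and use (\ref{bounds}) for the rest of the gas.

For $t<a$ the claim holds because $F(-a/2)\le F_n(a/2-t)\le1$. For $t\ge a$ put
\[
m=\min\big(n,\lfloor t/a\rfloor\big),\qquad r=t-ma,\qquad b_j=t-\big(j-\tfrac12\big)a\quad(1\le j\le m).
\]
Then $0<b_j<t$. Apply (\ref{rec}) $m$ times, writing the $j$-th integration variable as $-b_j-s_j$:
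\[
F_n\Big(\frac a2-t\Big)=A_n\cdots A_{n-m+1}\int_{0<s_1<\dots<s_m}F_{n-m}\Big(\frac a2-r-s_m\Big)\prod_{j=1}^m\gamma(b_j+s_j)\,ds_j .
\]

For an upper bound, use $F_{n-m}\le1$ and $\gamma(b_j+s_j)\le\gamma(b_j)\gamma(s_j)$.

For a lower bound, keep only the simplex $s_m<1/(1+t)$, whose volume is $(1+t)^{-m}/m!$. There $b_js_j+s_j^2/2\le1$, so $\gamma(b_j+s_j)\ge\gamma(b_j)/\ee$. The factor $F_{n-m}$ equals $1$ if $m=n$. If $m<n$, then $r<a$ and this factor is at least $F(-a/2-1)$.

With $S=\frac12\sum_jb_j^2$, we have shown that
\[
\frac{F(-a/2-1)}{m!}\Big(\frac{A_1}{\ee\,(1+t)}\Big)^m\;\le\;\ee^{S}F_n\Big(\frac a2-t\Big)\;\le\;\big(A\sqrt{2\pi}\big)^m .
\]
Since $m\le t/a$, both bounds are $\ee^{O(L(t))}$. Finally, the identity $(b+\frac a2)^3-(b-\frac a2)^3=3ab^2+\frac{a^3}4$ makes $S$ telescope:
\[
S=\frac{t^3-r^3}{6a}-\frac{ma^2}{24}.
\]
If $m=n$, then $r=(t-na)_+$. If $m<n$, then $0\le r<a$ and $(t-na)_+=0$. This proves (\ref{cubic}).

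\medskip\noindent
\emph{Rate function and third order transitions.} Take $n=N$ and $t=N(2\al-w)$. By (\ref{Q}), for every $N$ and every $w\le2\al$,
\begin{equation}\label{left}
\ln Q(w,N)=-N^3\,\frac{(2\al-w)_+^3-(-2\al-w)_+^3}{24\al}+O\Big(L\big(N(2\al-w)\big)\Big).
\end{equation}
The fraction equals $\Phi_-(w)$ of (\ref{rates}), which proves the first line of (\ref{three}). As a function on $\mathbb R$ the fraction is $C^2$, and its third derivative jumps at $w=2\al$ and at $w=-2\al$. These are the two transitions found in \cite{DKMSS}.

\medskip\noindent
\emph{Left tail of $F$.} Letting $n\to\infty$ in (\ref{cubic}) gives
\begin{equation}\label{cubicF}
\ln F(a/2-t)=-t^3/(6a)+O\big(L(t)\big).
\end{equation}
Insert this, with $t=|x|-a/2$, into $F'(x)=A\gamma(x)F(x+a)$. Since $t^3/(6a)=|x|^3/(24\al)-x^2/4+O(|x|)$, the first line of (\ref{tails}) follows.

\subsubsection{Right large deviation}

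By (\ref{rec}) and (\ref{bounds}),
\begin{equation}\label{right}
A_1F(0)\,\gamma(x)\le F_n'(x)\le A\,\gamma(x)\qquad(x\ge0,\ n\ge1).
\end{equation}
For $x\ge1$ the integral $\int_x^\infty\gamma$ lies between $\gamma(x+1)$ and $\gamma(x)$, so $\ln(1-F_n(x))=-x^2/2+O(x)$. Taking $n=N$ and $x=N(w-2\al)+2\al$ gives the third line of (\ref{three}). The second line of (\ref{tails}) is immediate from (\ref{baxter}). This completes the proof of a).

\section{Distribution of the gap}

Let $N\ge2$. The pair $(\ep_{N-1},\ep_N)$ has density $A_NF_{N-1}'(y)\gamma(x)$ at points $(y,x)$ with $y<x+a$. By (\ref{eps}), $Ng=\ep_N-\ep_{N-1}+a$. Hence $P_G(g,N)=Nh_N(Ng)$, where
\begin{equation}\label{hN}
h_N(z)=A_N\int\gamma(y+z-a)\,F_{N-1}'(y)\,dy,\qquad z>0 .
\end{equation}

\subsection{Typical fluctuations of the gap}

Since $A_N\to A$ and $F_{N-1}'\to F'$ in $L^1$, the functions $h_N(z)$ converge uniformly to $A\int\gamma(y+z-a)F'(y)\,dy$. An integration by parts gives (\ref{gaplaw}).

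\subsection{Atypical large fluctuations of the gap}

Let $z$ be large and $t=z^{3/4}$. To bound (\ref{hN}) from below, keep $0\le y\le a$ and use (\ref{right}). To bound it from above, split the integral at $y=a/2-t$. With a constant $c_\al>0$, this gives
\[
c_\al\,\gamma(z)\le h_N(z)\le A\,\gamma(z-t-a/2)+A\,F_{N-1}(a/2-t).
\]
If $t\le(N-1)a$, then by (\ref{cubic}) the last term is $\exp[-z^{9/4}/(6a)+O(z)]$, which is negligible against $\gamma(z)$. Therefore
\[
\ln h_N(z)=-z^2/2+O(z^{7/4})\qquad\text{for large $z$ with } z^{3/4}\le(N-1)a .
\]
Letting $N\to\infty$ at fixed $z$ gives the tail of $h_\al$. Taking $z=Ng$ with $g>0$ fixed gives the large deviations. This proves b).

\section{Index distribution}

By the symmetry $x_i\to-x_i$ we may assume $k\le N/2$. Put $n=N-k\ge1$ and $z=a(k-N/2)\le0$. By (\ref{eps}), the event $x_n<0<x_{n+1}$ reads
\[
\ep_n<a/2+z,\qquad -\ep_{n+1}<a/2-z,
\]
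the second condition being absent if $k=0$. Together these conditions imply $\ep_n<\ep_{n+1}+a$, which is the only constraint linking the two sides. What remains is that $(\ep_1,\dots,\ep_n)$ and $(-\ep_N,\dots,-\ep_{n+1})$ are chains. So the event has weight $D_n(a/2+z)D_k(a/2-z)$.

Cutting an arbitrary chain at the same place gives $d_N=\int D_n'(y)D_k(a-y)\,dy$. Dividing, we obtain
\begin{equation}\label{indexexact}
P_I(k,N)=\frac{F_n(a/2+z)\,F_k(a/2-z)}{J_{n,k}},\qquad J_{n,k}=\int F_n'(y)F_k(a-y)\,dy .
\end{equation}

\subsection{Typical fluctuations of the index}

If $N\to\infty$ with $z$ bounded, then $n,k\to\infty$. The numerator in (\ref{indexexact}) is $W(a/2+z)+o(1)$, where $W(y)=F(y)F(a-y)$. The denominator tends to $J=\int\rho(y)\,dy>0$, where
\[
\rho(y)=F'(y)F(a-y)=A\gamma(y)F(a+y)F(a-y).
\]
The function $\rho$ is even, and $W'(y)=\rho(y)-\rho(a-y)$. Since $W$ decays rapidly by (\ref{cubicF}),
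\[
\int W(y)\,dy=-\int y\,W'(y)\,dy=\int(a-2y)\,\rho(y)\,dy=aJ .
\]
This proves (\ref{indexlaw}). It also shows why the normalisation is exactly an integral, even though $z$ stays on a lattice of fixed spacing $4\al$.

\subsection{Atypical large fluctuations of the index}

By (\ref{bounds}), $F(0)\le F_k(a/2-z)\le1$. Also $F(0)F(a)\le J_{n,k}\le1$, where the lower bound comes from the range $y\le0$. Hence
\[
\ln P_I(k,N)=\ln F_n(a/2-|z|)+O(1).
\]
Since $|z|=a(N/2-k)\le na$, the estimate (\ref{cubic}) gives (\ref{indexld}). Substituting $z=4\al N(c-1/2)$ gives (\ref{psi}). In the same way $\ln f_\al(z)=\ln F(a/2-|z|)+O(1)$, and (\ref{cubicF}) gives the tails of $f_\al$. This proves c).

\section{Conclusions}

For the gas (\ref{model}) at any fixed $\al>0$, we have proved the limiting laws, the tails and the large deviations of $x_{\max}$, of the last gap and of the index. All of them follow from the recursion (\ref{rec}) and the monotone convergence of $A_n$ and $F_n$. The estimates (\ref{left}) and (\ref{indexld}) are uniform, so they also cover every scale between the typical and the large deviation regimes.

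The argument uses the harmonic trap twice. The trap makes the operator $T$ the same for every charge, and it makes the weight $\gamma$ even. The linear interaction is what reduces the ordered gas to a chain. The method therefore does not address the question, raised in \cite{DKMSS}, of the edge law for other power-law repulsions.

\begin{thebibliography}{99}
\bibitem{TW} C. A. Tracy and H. Widom, Level-spacing distributions and the Airy kernel, \emph{Commun. Math. Phys.} \textbf{159}, 151 (1994).
\bibitem{MS} S. N. Majumdar and G. Schehr, Top eigenvalue of a random matrix: large deviations and third order phase transition, \emph{J. Stat. Mech.} P01012 (2014).
\bibitem{Lenard} A. Lenard, Exact statistical mechanics of a one-dimensional system with Coulomb forces, \emph{J. Math. Phys.} \textbf{2}, 682 (1961).
\bibitem{Baxter} R. J. Baxter, Statistical mechanics of a one-dimensional Coulomb system with a uniform charge background, \emph{Proc. Camb. Phil. Soc.} \textbf{59}, 779 (1963).
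\bibitem{Letter} A. Dhar, A. Kundu, S. N. Majumdar, S. Sabhapandit and G. Schehr, Exact extremal statistics in the classical $1d$ Coulomb gas, \emph{Phys. Rev. Lett.} \textbf{119}, 060601 (2017).
\bibitem{DKMSS} A. Dhar, A. Kundu, S. N. Majumdar, S. Sabhapandit and G. Schehr, Extreme statistics and index distribution in the classical $1d$ Coulomb gas, \emph{J. Phys. A} \textbf{51}, 295001 (2018); arXiv:1802.10374.
\bibitem{CGJ} D. Chafa\"i, D. Garc\'ia-Zelada and P. Jung, At the edge of a one-dimensional jellium, \emph{Bernoulli} \textbf{28}, 1784 (2022). Numbering refers to arXiv:2012.04633.
\bibitem{Kunz} H. Kunz, The one-dimensional classical electron gas, \emph{Ann. Phys.} \textbf{85}, 303 (1974).
\bibitem{Ducatez} R. Ducatez, Analysis of the one dimensional inhomogeneous Jellium model with the Birkhoff--Hopf theorem, arXiv:1806.07681.
\bibitem{CFLV} F. D. Cunden, P. Facchi, M. Ligab\`o and P. Vivo, Universality of the third-order phase transition in the constrained Coulomb gas, arXiv:1702.05071.
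\bibitem{DHP} R. D\'iaz Hern\'andez Rojas, C. S. Hidalgo Calva and I. P\'erez Castillo, Universal behavior of the full particle statistics of one-dimensional Coulomb gases with an arbitrary external potential, arXiv:1803.11269.
\bibitem{FMS} A. Flack, S. N. Majumdar and G. Schehr, Gap probability and full counting statistics in the one dimensional one-component plasma, arXiv:2202.12118.
\bibitem{Karlin} S. Karlin, \emph{Total Positivity}, Vol.~I, Stanford University Press (1968).
\end{thebibliography}

\end{document}
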